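\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\te}{\vartheta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Iw}{\mathbf{(I_w)}}
\newcommand{\Is}{\mathbf{(I_s)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of drift estimation through the invariant measure]{Limits of drift estimation through the invariant measure for equations with additive fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

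\begin{abstract}
We study drift estimation through the invariant measure for equations with additive fractional noise. The drifts are contracting, linear in the state and affine in the parameter, and the dimension is allowed to vary. With Brownian noise this is a linear problem. For every Hurst index $H\neq1/2$, we show that the parameters sharing an invariant measure can form a copy of any nonempty compact real algebraic set, even when Brownian noise would identify each of them. Deciding identifiability is hard for the universal theory of the reals, and complete for it when $H$ is rational. We also construct identifiable models with $2k$ parameters in which every function of the empirical measure of $n$ stationary observations has maximal quadratic risk at least $cn^{-1/2^k}$. For $H<3/4$ this order is sharp, whereas the time-ordered data give $1/n$. Finally, for rational $H\neq 1/2$ and unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator succeeds on all well-conditioned models uniformly in the sampling step, although polynomially many observations suffice.
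\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $B$ be a two-sided $d$-dimensional fractional Brownian motion with Hurst index $H\in(0,1)$. Its coordinates are independent centered Gaussian processes with $B_0=0$ and $\E|B^i_t-B^i_s|^2=|t-s|^{2H}$. We consider the equation
\begin{equation}\label{eq:sde}
dY_t=b_{\te}(Y_t)\,dt+dB_t ,
\end{equation}
observed at the times $0,\kappa,\dots,(n-1)\kappa$ for an unknown value $\te=\te_0$. When the drift is contracting, \eqref{eq:sde} has a stationary solution. Its law at a fixed time, denoted by $\nu_\te$, will be called the invariant measure.

Panloup, Tindel and Varvenne \cite{PTV} estimate $\te_0$ by minimizing a distance between the empirical measure of the data and a simulated approximation of $\nu_\te$. The method covers every $H$ and does not need a gradient drift. Their analysis leaves three questions open.

\smallskip\noindent$\bullet$
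Consistency requires that $\nu_\te=\nu_{\te_0}$ only for $\te=\te_0$. For $H=1/2$ there is a linear criterion for this \cite[Proposition 6.1]{PTV}. Is there a comparable criterion for $H\neq1/2$?

\smallskip\noindent$\bullet$
The rate of convergence \cite[Theorem 2.13]{PTV} requires a quantitative form of identifiability, whose exponent is hard to determine \cite[Remark 2.14]{PTV}. Does plain identifiability already give a fixed rate in simple models, perhaps with a better distance?

\smallskip\noindent$\bullet$
The minimizer is computed by grid search or by a gradient descent whose convergence is not studied \cite[Section 7]{PTV}. Can it be computed efficiently when there are many parameters?

\smallskip
For $H\ne1/2$, the verifications of identifiability that we know of concern the scalar fractional Ornstein--Uhlenbeck process and its small perturbations. See \cite[Section 6.2]{PTV}, and Haress and Richard \cite{HR}, who also treat the noise parameters. For Brownian noise and linear drifts much more is known, since the problem reduces to the Lyapunov equation \cite{DHADH}.

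We answer the three questions in the negative, the last one for rational $H$ and under the hypothesis $\mathrm{NP}\neq\mathrm{RP}$. A nonlinear parametrization could of course create any difficulty artificially. We therefore only use drifts which are linear in the state and affine in $\te$. In this class the three questions have positive answers when $H=1/2$. Our examples use high dimension and non-gradient drifts, and we make no claim about scalar or gradient equations.

The starting point is that the invariant measure ignores a rotation term when $H=1/2$, whereas for $H\neq1/2$ it records the speed of the rotation but not its direction. Recovering $\te$ then amounts to recovering a point from the lengths of some affine images of it. The variance of a rotating fractional Ornstein--Uhlenbeck process is known \cite{CHW}. Encoding polynomial equations by lengths is a classical idea in the theory of linkages \cite{KM,Sc}, and a related reduction is used for phase retrieval in \cite{FMNW}. An analogous hardness result for identifiability in linear structural equation models is proved in \cite{DZBL}. Chains of powers are the standard source of large \L ojasiewicz exponents \cite{Ko}.

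We add two ingredients. One is a three-dimensional block which hides a parameter from fractional noise and reveals it to Brownian noise. The other is a total variation bound for the empirical measures of dependent Gaussian samples, which gives a lower bound for all estimators that discard the time order. Related bounds for permuted independent observations were obtained by Han and Niles-Weed \cite{HN} with a different method.

\section{Main results}

We first fix the notation and the class of models, and record what happens for Brownian noise. We then state the results on identifiability, on rates and on computation.

\subsection{Notation}
For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert--Schmidt norm. We write $\dtv$ for the total variation distance, with values in $[0,1]$. The positive constants $c,C$ may change from line to line and never depend on $n$. The notation $f\asymp g$ means $cg\le f\le Cg$.

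The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the solvability over $\R$ of a system of polynomial equations and inequalities with integer coefficients. It contains $\mathrm{NP}$. The complementary problems form the class $\forall\R$, which contains $\mathrm{coNP}$.

\subsection{Assumptions}
Let $\cA_d$ be the set of real $d\times d$ matrices such that
\[
\langle Az,z\rangle\ge|z|^2\ \text{ for all } z\in\R^d,\qquad\text{and}\qquad \|A\|\le7 .
\]
An \emph{affine model} is a family of drifts
\[
b_\te(z)=-A_\te z,\qquad A_\te=A^{(0)}+\sum_{i=1}^q\te_iA^{(i)},\qquad \te\in\Theta=[-1,1]^q,
\]
with $A_\te\in\cA_d$ for all $\te\in\Theta$. It is \emph{rational} if the $A^{(i)}$ have rational entries. Every affine model satisfies the compactness and strong coercivity assumptions $\mathbf{(H_0)}$ and $\mathbf{(C_s)}$ of \cite{PTV}.

The invariant measure is a Gaussian law $\nu_\te=\cN(0,\Sigma_\te)$, which depends on $H$. The \emph{fibre} of $\te_0$ is
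\[
\cF_H(\te_0)=\{\te\in\Theta:\ \nu_\te=\nu_{\te_0}\}.
\]
The two identifiability conditions at $\te_0$ read as follows.

\smallskip\noindent
$\Iw$: We have $\cF_H(\te_0)=\{\te_0\}$.

\smallskip\noindent
$\Is$ with exponent $\varsigma$: There is $c>0$ such that $\|\Sigma_\te-\Sigma_{\te_0}\|\ge c|\te-\te_0|^{\varsigma}$ on $\Theta$.

\begin{remark}
In \cite{PTV}, $\Is$ is written with a distance between measures, for instance a weighted $L^2$ distance between characteristic functions. On a compact family of nondegenerate centered Gaussian laws, this distance and the Wasserstein distances are comparable to the distance between covariances. We also allow $\varsigma>1$, which \cite{PTV} does not.
\end{remark}

The following elementary facts serve as a benchmark.

\begin{proposition}\label{prop:bm}
Let $H=1/2$ and consider an affine model.

\noindent(i) Every fibre is the intersection of $\Theta$ with an affine subspace.

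\noindent(ii) If $\Iw$ holds at $\te_0$, then $\Is$ holds at $\te_0$ with exponent $1$.

\noindent(iii) For a rational model and a rational $\te_0$, condition $\Iw$ can be decided in polynomial time.
\end{proposition}

\subsection{Statistical setting}
Throughout the paper, the observations $Y_0,Y_\kappa,\dots,Y_{(n-1)\kappa}$ are taken from the \emph{stationary} solution. We set
\[
\mu_n=\frac1n\sum_{j=0}^{n-1}\delta_{Y_{j\kappa}},\qquad
\hat\Sigma_n=\frac1n\sum_{j=0}^{n-1}Y_{j\kappa}Y_{j\kappa}^{T}.
\]
An estimator is \emph{order-blind} if it is a measurable function of $\mu_n$ and of auxiliary randomness, which is independent of the data and has a fixed law. All the estimators of \cite{PTV} are order-blind, whatever the distance and the simulation scheme. Those of \cite{HR} also use increments and are not.

\subsection{Identifiability}
Our first result shows that Proposition \ref{prop:bm}(i) has no fractional analogue.

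\begin{theorem}\label{thm:univ}
Let $H\neq1/2$. Let $V$ be the set of common zeros in $[-1,1]^k$ of finitely many real polynomials, and assume $V\ne\emptyset$. There exist an affine model and a real-analytic map $\psi:[-1,1]^k\to[-1,1]^{q-k}$ such that, for every $\te_0$ in $\tilde V=\{(x,\psi(x)):x\in V\}$,
\[
\cF_H(\te_0)=\tilde V\qquad\text{and}\qquad \cF_{1/2}(\te_0)=\{\te_0\}.
\]
\end{theorem}

Every closed smooth manifold is diffeomorphic to a nonsingular compact real algebraic set (Nash--Tognoli, see \cite[Chapter 14]{BCR}). Hence every such manifold occurs as a fibre.

The next theorem excludes any polynomial-time criterion for identifiability, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:decide}
Fix $H\neq1/2$. The problem of deciding $\Iw$, given a rational affine model and a rational $\te_0$, is $\forall\R$-hard, even for $\te_0=0$. If $H$ is rational, it is $\forall\R$-complete.
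\end{theorem}

Here $d$ and $q$ are part of the input, and the input is promised to satisfy $A_\te\in\cA_d$ on $\Theta$.

\subsection{Rate of convergence}
Set
\[
\Delta_n=\frac1n\sum_{j=1}^nj^{4H-4}.
\]
This is of order $1/n$ for $H<3/4$, of order $(\log n)/n$ for $H=3/4$, and of order $n^{4H-4}$ for $H>3/4$.

\begin{theorem}\label{thm:rate}
For every $k\ge1$ there exist a rational affine model with $q=2k$ and $d=8k$, and a point $\te_0\in\Theta$, such that the following holds for all $H\neq1/2$ and $\kappa>0$. The constants depend on $k$, $H$ and $\kappa$.

\noindent(i) We have $\|\Sigma_\te-\Sigma_{\te'}\|\ge c|\te-\te'|^{2^k}$ on $\Theta^2$, so that $\Iw$ holds everywhere. At $\te_0$, condition $\Is$ fails for every exponent smaller than $2^k$.

\noindent(ii) There are points $\te_n$ with $|\te_n-\te_0|^2\ge cn^{-1/2^k}$ such that the laws of $\mu_n$ under $\te_0$ and under $\te_n$ are at total variation distance at most $1/2$. Consequently, every order-blind estimator satisfies
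\[
\sup_{\te\in\Theta}\E_\te|\hat\te_n-\te|^2\ge c\,n^{-1/2^k}.
\]

\noindent(iii) Some order-blind estimator has maximal quadratic risk at most $C\Delta_n^{1/2^k}$. Some estimator using the time order has maximal quadratic risk at most $C\Delta_n$.
\end{theorem}

\begin{remark}
For $H<3/4$, the order-blind minimax risk is thus exactly of order $n^{-1/2^k}$, while the same data in their time order give $1/n$. Nothing like (ii) can happen for $H=1/2$ under $\Iw$. By Proposition \ref{prop:bm}(ii) and Lemma \ref{lem:sample} below, $\hat\Sigma_n$ then separates $\te_0$ from $\te_n$ as soon as $n|\te_n-\te_0|^2\to\infty$.
\end{remark}

\subsection{Computation of the estimator}
We now restrict attention to well-conditioned models. For an integer $K$, let $\mathcal M_K$ be the set of pairs formed by a rational affine model of bit size at most $K$ and a point $\te_0\in\Theta$ such that
\begin{equation}\label{eq:cond}
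|\te-\te_0|\le K\|\Sigma_\te-\Sigma_{\te_0}\|\qquad\text{for all }\te\in\Theta .
\end{equation}
We consider randomized algorithms attached to a polynomial $p$. The input consists of the model, the positive integers $K$ and $\kappa$ written in unary, and the first $p(K)$ observations, in their time order and rounded to $p(K)$ binary places. The algorithm \emph{learns the drift} if its output satisfies $|\hat\te-\te_0|\le1/4$ with probability at least $2/3$, for every $K$, every pair in $\mathcal M_K$ and every integer $\kappa\ge1$.

\begin{theorem}\label{thm:gap}
Let $H$ be rational.

\noindent(i) Some algorithm learns the drift, using the data only through $\hat\Sigma_n$.

\noindent(ii) If $H=1/2$, this can be done in polynomial time.

\noindent(iii) If $H\neq1/2$, no polynomial-time algorithm learns the drift, unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{remark}
The proof of (iii) uses a step $\kappa$ which grows polynomially with $K$. We do not claim that estimation from the path is hard for a fixed step. Independently of $\kappa$, the proof shows that approximating the minimizer of the limiting contrast of \cite{PTV} is hard, even when $\nu_{\te_0}$ is known exactly.
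\end{remark}

\section{Preliminary results}

This section contains the equation satisfied by the stationary covariance, some estimates on the observations, and the construction used in all four theorems.

\subsection{The stationary covariance}
Let $A$ be a real matrix whose eigenvalues have positive real parts. The stationary solution for the drift $-Az$ is
\begin{equation}\label{eq:stat}
Y_t=\int_0^\infty Ae^{-sA}(B_t-B_{t-s})\,ds .
\end{equation}
Inserting the spectral representation of $B$, as in the scalar case \cite{CKM}, gives
\begin{equation}\label{eq:spec}
\rho_A(t):=\E[Y_tY_0^T]=\int_\R e^{it\xi}f_A(\xi)\,d\xi,\qquad
f_A(\xi)=k_H|\xi|^{1-2H}\big[(A+i\xi)^*(A+i\xi)\big]^{-1},
\end{equation}
where $k_H=c_H\sin(\pi H)/\pi$ and $c_H=\Gamma(2H+1)/2$. We write $\Sigma_H(A)=\rho_A(0)$. All complex powers are principal ones, and we set
\[
v(\lambda)=c_H\frac{\re(\lambda^{1-2H})}{\re\lambda},\qquad\re\lambda>0 .
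\]

\begin{lemma}\label{lem:lyap}
The matrix $\Sigma_H(A)$ is the unique solution of
\begin{equation}\label{eq:lyap}
A\Sigma+\Sigma A^T=c_H\big(A^{1-2H}+(A^{1-2H})^T\big).
\end{equation}
If $A$ is normal, $\Sigma_H(A)$ acts as $v(\lambda)$ on the eigenspace of $A$ associated with $\lambda$. If $H\neq1/2$, the derivative of $r\mapsto v(1+ir)$ does not vanish on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have
\[
Af_A+f_AA^T=(A+i\xi)f_A+f_A(A^T-i\xi)=k_H|\xi|^{1-2H}\big[(A+i\xi)^{-1}+(A^T-i\xi)^{-1}\big].
\]
Integrate in $\xi$, grouping $\xi$ with $-\xi$. The identity
\[
\int_0^\infty\xi^{1-2H}\frac{2\lambda}{\lambda^2+\xi^2}\,d\xi=\frac{\pi}{\sin(\pi H)}\lambda^{1-2H}
\]
holds locally uniformly in $\re\lambda>0$, hence also for the matrices $A$ and $A^T$. This gives \eqref{eq:lyap}. The solution is unique because no two eigenvalues of $A$ sum to zero. For normal $A$, the announced matrix solves \eqref{eq:lyap}, as one sees in a unitary eigenbasis. Finally,
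\[
\frac d{dr}v(1+ir)=c_H(1-2H)(1+r^2)^{-H}\sin(2H\arctan r),
\]
and $2H\arctan r\in(0,\pi)$ for $r>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bm}]
For $H=1/2$ the right side of \eqref{eq:lyap} is $I$. Given a symmetric matrix $W$, put $L_\te(W)=A_\te W+WA_\te^T-I$, which is affine in $\te$. With $E=W-\Sigma_\te$ we have $L_\te(W)=A_\te E+EA_\te^T$, whose Hilbert--Schmidt product with $E$ is at least $2\|E\|_2^2$. Thus
\begin{equation}\label{eq:convex}
2\|W-\Sigma_\te\|_2\le\|L_\te(W)\|_2\le14\|W-\Sigma_\te\|_2 .
\end{equation}
Taking $W=\Sigma_{\te_0}$ proves (i). Moreover $L_\te(\Sigma_{\te_0})$ is a linear function of $\te-\te_0$. Under $\Iw$, this linear function has no nontrivial zero on the closed cone generated by $\Theta-\te_0$, which gives (ii). In (iii), $\Sigma_{\te_0}$ solves a rational linear system, and $2q$ linear programs decide whether the fibre is a point.
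\end{proof}

\subsection{Estimates on the observations}
Let $R_A$ be the $nd\times nd$ covariance matrix of the sample. For $z=(z_0,\dots,z_{n-1})\in(\R^d)^n$, put $\hat z(\xi)=\sum_jz_je^{-ij\kappa\xi}$. By \eqref{eq:spec},
\begin{equation}\label{eq:toep}
z^TR_Az=\int_\R\hat z^*f_A\hat z\,d\xi,\qquad\text{and}\qquad
\int_J|\hat z|^2d\xi=\frac{2\pi}\kappa|z|^2
\end{equation}
for every interval $J$ of length $2\pi/\kappa$. We shall also use the following consequence of Pinsker's inequality, in which $C$ is absolute:
\begin{equation}\label{eq:pinsker}
\dtv\big(\cN(0,R),\cN(0,R')\big)\le C\|R^{-1/2}R'R^{-1/2}-I\|_2 .
\end{equation}

\begin{lemma}\label{lem:sample}
Let $A,A'\in\cA_d$.

\noindent(i) We have $\|\rho_A(t)\|\le C(1+|t|)^{2H-2}$, where $C$ depends only on $H$.

\noindent(ii) We have $\E\|\hat\Sigma_n-\Sigma_H(A)\|_2^2\le Cd^2\Delta_n$, where $C$ depends only on $H$ and $\min(\kappa,1)$. The same bound holds for the empirical autocovariance at a fixed lag, with $C$ depending also on the lag.

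\noindent(iii) We have $R_A\ge cI$, where $c$ depends only on $H$ and $\kappa$. Moreover,
\[
\dtv\big(\cN(0,R_A),\cN(0,R_{A'})\big)\le C\sqrt{nd}\,\|A-A'\| .
\]
\end{lemma}

\begin{proof}
Let $t\ge0$. The covariance of $B^1_t-B^1_{t-s}$ and $B^1_0-B^1_{-s'}$ is bounded in absolute value by $(ss')^H$. When $s\le t/2$ it is also bounded by $Css't^{2H-2}$. Since $\|Ae^{-sA}\|\le7e^{-s}$, item (i) follows from \eqref{eq:stat}. Item (ii) follows from (i) and Wick's formula, applied to each entry.

Next, $f_A(\xi)\ge k_H|\xi|^{1-2H}(7+|\xi|)^{-2}I$. Restricting the first integral of \eqref{eq:toep} to $[\pi/\kappa,3\pi/\kappa]$ gives $R_A\ge cI$. Put $\eta=\|A-A'\|\le14$. For complex $z$ we have $|(A+i\xi)z|\ge|z|$, and therefore $|(A'+i\xi)z|\le(1+\eta)|(A+i\xi)z|$. By symmetry,
\begin{equation}\label{eq:ratio}
(1+\eta)^{-2}f_A\le f_{A'}\le(1+\eta)^2f_A .
\end{equation}
By \eqref{eq:toep} the same inequalities hold between $R_A$ and $R_{A'}$, and \eqref{eq:pinsker} concludes.
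\end{proof}

\subsection{From polynomial equations to drifts}\label{sec:constr}
A \emph{product system} on $[-1,1]^k$ is a map $P=(P_1,\dots,P_m)$ of the form
\[
P_j(x)=\alpha_j(x)\beta_j(x)-\gamma_j(x),
\]
where $\alpha_j,\beta_j,\gamma_j$ are affine and bounded by $1$ in absolute value on the cube. This bound is only a normalization: replacing $(\alpha_j,\beta_j,\gamma_j)$ by $(\alpha_j/N,\beta_j/N,\gamma_j/N^2)$ does not change the zero set. Affine equations correspond to $\alpha_j=\beta_j=0$.

Let $J_1,J_2,J_3$ be the matrices of left multiplication by the three quaternion units on $\R^4$. They are skew-symmetric, have integer entries, anticommute and have square $-I$. For $\ell\in\R^3$, the matrix $S(\ell)=\sum_i\ell_iJ_i$ thus satisfies $S(\ell)^2=-|\ell|^2I$.

The \emph{model associated with $P$} has parameter $\te=(x,y)\in[-1,1]^{k}\times[-1,1]^m$ and dimension $d=8m$. Its drift matrix is block diagonal:
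\begin{equation}\label{eq:model}
A_\te=\bigoplus_{j\le m,\ \pm}\big(I_4+S(\ell_j^\pm)\big),\qquad
\ell_j^\pm=\big(\alpha_j(x)\pm\beta_j(x),\ \gamma_j(x)\mp1,\ 5+y_j\big).
\end{equation}
It does not depend on $H$. Set $Q_j^\pm(\te)=|\ell_j^\pm|^2\in[16,44]$. The symmetric part of $A_\te$ is $I$ and $\|A_\te\|\le\sqrt{45}$, so \eqref{eq:model} is an affine model. We also put
\[
\tau_j(x)=\sqrt{26-(\alpha_j+\beta_j)^2-(\gamma_j-1)^2}-5,\qquad w(Q)=v(1+i\sqrt Q).
\]
The radicand lies in $[18,26]$. Hence $\tau=(\tau_j)$ is real-analytic with values in $(-1,1)^m$. It is $2$-Lipschitz for the maximum norm, because $\alpha_j,\beta_j,\gamma_j$ are $1$-Lipschitz.

\begin{proposition}\label{prop:model}
Let $H\neq1/2$. In the model \eqref{eq:model} we have, with constants depending only on $H$,
\begin{align}
\|\Sigma_\te-\Sigma_{\te'}\|&\asymp|Q(\te)-Q(\te')|_\infty,\label{eq:SQ}\\
\|\Sigma_\te-w(26)I\|&\asymp|P(x)|_\infty+|y-\tau(x)|_\infty .\label{eq:SP}
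\end{align}
In particular, $\nu_\te$ equals $\nu_*:=\cN(0,w(26)I)$ if and only if $P(x)=0$ and $y=\tau(x)$.
\end{proposition}

\begin{proof}
The block $I_4+S(\ell)$ is normal with eigenvalues $1\pm i|\ell|$. By Lemma \ref{lem:lyap}, $\Sigma_\te=\bigoplus w(Q_j^\pm)I_4$, and $w'$ does not vanish on $[16,44]$. This proves \eqref{eq:SQ}. In the same way, \eqref{eq:SP} follows from the identities
\begin{equation}\label{eq:ident}
Q_j^+-Q_j^-=4P_j(x),\qquad Q_j^+-26=(y_j-\tau_j(x))(10+y_j+\tau_j(x)),
\end{equation}
where the last factor lies in $[8,12]$.
\end{proof}

\section{Proof of the identifiability theorems}

Proposition \ref{prop:model} provides the fractional fibres. For Brownian noise, however, the model \eqref{eq:model} has $\Sigma_\te=I/2$ for all $\te$. We first build a block which corrects this, and then prove Theorems \ref{thm:univ} and \ref{thm:decide}.

\subsection{A parameter seen only by Brownian noise}

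\begin{lemma}\label{lem:block}
Let $H\neq1/2$. There exist an affine map $T:[-1,1]^4\to\R^{3\times3}$ with $\|T-I\|\le1/2$, a real-analytic map $\chi:[-1,1]\to[-1,1]^3$ and a number $v_*>0$ with the following properties.

\noindent(i) $\Sigma_H(T(s,u))=v_*I$ if and only if $u=\chi(s)$.

\noindent(ii) If $\Sigma_{1/2}(T(s,u))=\Sigma_{1/2}(T(s_0,\chi(s_0)))$, then $(s,u)=(s_0,\chi(s_0))$.
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.} For $a\in\R^3$, let $[a]$ be the skew-symmetric matrix $z\mapsto a\times z$. We set
\[
T=I+\delta M+\omega[a],\qquad a=\Big(\frac s2,\frac{1+u_1}2,1\Big),\qquad
M=\begin{pmatrix}u_2&u_3&a_1\\u_3&1-u_2&a_2\\a_1&a_2&1\end{pmatrix}.
\]
Note that $\tr M=2$ and $Me_3=a$. The equation $M=aa^T$ is equivalent to
\[
a_2=\sqrt{1-s^2/4},\qquad u_2=a_1^2,\qquad u_3=a_1a_2 .
\]
These relations define $u=\chi(s)$.

Given $\omega>0$, define $v_*$ and $\delta$ by
\[
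v_*=v(1+i\sqrt2\,\omega)=v(1+2\delta).
\]
This is possible because $v(\lambda)=c_H\lambda^{-2H}$ on $(0,\infty)$. Lemma \ref{lem:lyap} gives $\delta\neq0$. Furthermore $v_*\to c_H$ and $\delta\to0$ as $\omega\to0$.

Choose $\eta\le1/2$ such that $\re((1-2H)\lambda^{-2H})<1-H$ on the disc $U=\{|\lambda-1|<\eta\}$. Then choose $\omega$ so small that $v_*>(1-H)c_H$ and $\|T-I\|<\eta$ on the cube. The function
\[
g(\lambda)=c_H\lambda^{1-2H}-v_*\lambda
\]
satisfies $\re g'<0$ on the convex set $U$, so it is injective there.

\smallskip\noindent
\emph{Step 2: Proof of (i).} If $M=aa^T$, then $|a|^2=2$ and $T$ is normal, with eigenvalues $1+2\delta$ and $1\pm i\sqrt2\,\omega$. Hence $\Sigma_H(T)=v_*I$.

Conversely, assume $\Sigma_H(T)=v_*I$. By \eqref{eq:lyap}, the real matrix $g(T)$ is skew-symmetric. The spectrum of $T$ lies in $U$, so $T=g^{-1}(g(T))$ is a polynomial in $g(T)$ and is therefore normal. This means that $M$ commutes with $[a]$. Being symmetric, $M$ then acts as a scalar $m_1$ on $\R a$ and as a scalar $m_2$ on $a^\perp$. Lemma \ref{lem:lyap} yields
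\[
v(1+\delta m_1)=v(1+\delta m_2+i\omega|a|)=v_* .
\]
We first get $m_1=2$, then $m_2=0$ because $\tr M=2$, and finally $|a|^2=2$ by strict monotonicity of $r\mapsto v(1+ir)$. Thus $M=aa^T$.

\smallskip\noindent
\emph{Step 3: Proof of (ii).} Let $T_0$ and $a_0$ correspond to $(s_0,\chi(s_0))$. Then $\Sigma_{1/2}(T_0)=\frac12(I+\delta a_0a_0^T)^{-1}$. If $T$ has the same Brownian covariance, \eqref{eq:lyap} shows that $(T-T_0)\Sigma_{1/2}(T_0)$ is skew-symmetric. So for some $h\in\R^3$,
\[
T-T_0=[h](I+\delta a_0a_0^T)=[h]+\delta\zeta a_0^T,\qquad \zeta=h\times a_0 .
\]
Since $\zeta a_0^T-a_0\zeta^T=[a_0\times\zeta]$, the symmetric and skew-symmetric parts give
\[
M-a_0a_0^T=\tfrac12(\zeta a_0^T+a_0\zeta^T),\qquad
\omega(a-a_0)=h+\tfrac\delta2\,a_0\times\zeta .
\]
Applying the first identity to $e_3$, we find $a-a_0=\frac12(\zeta+\zeta_3a_0)$. The third coordinate gives $\zeta_3=0$, so $a-a_0=\zeta/2$. By the second identity, $a-a_0$ is orthogonal to $\zeta$. Hence $\zeta=0$, $a=a_0$ and $M=a_0a_0^T$.
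\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}
Introduce a new variable in $[-1,1]$ for each monomial in $x$ whose degree lies between $2$ and the largest degree of the given polynomials. Require it to be the product of a coordinate $x_i$ and of the appropriate monomial variable of one degree less. The equations of $V$ become affine in these variables. We obtain a product system whose zero set is the graph over $V$ of a polynomial map.

Let $A_\te$, $\te\in[-1,1]^{q'}$, be the associated model. By Proposition \ref{prop:model}, the set $\{\nu_\te=\nu_*\}$ is the graph over $V$ of a real-analytic map defined on $[-1,1]^k$. For each $i\le q'$ add parameters $u^{(i)}\in[-1,1]^3$, and consider
\begin{equation}\label{eq:enlarge}
A_\te\oplus\bigoplus_{i\le q'}2T(\te_i,u^{(i)}).
\end{equation}
This is an affine model, since $2T\in\cA_3$. Its covariance is block diagonal, and $\Sigma_H(2T)=2^{-2H}\Sigma_H(T)$ by \eqref{eq:lyap}.

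By Lemma \ref{lem:block}(i), the conditions $\nu_\te=\nu_*$ and $u^{(i)}=\chi(\te_i)$ for all $i$ describe exactly one fibre of \eqref{eq:enlarge}. This fibre has the required form $\tilde V$. At any of its points, Lemma \ref{lem:block}(ii) shows that the Brownian covariance determines every $(\te_i,u^{(i)})$. \qed

\subsection{Proof of Theorem \ref{thm:decide}}
\emph{Step 1: Hardness.} Consider a system of equations in $X_1,\dots,X_k$, each of the form $X_i=1$, $X_i+X_j=X_l$ or $X_iX_j=1$. Deciding whether it has a solution in $[1/2,2]^k$ is $\exists\R$-complete; this is the problem ETR-INV of \cite{AAM}.

Given such a system, take variables $(x_0,\dots,x_k)\in[-1,1]^{k+1}$ and put $X_i=(5x_0+3x_i)/4$. Replace the constant $1$ by $x_0$ in each equation, and add the equations
\[
x_0x_i=x_i,\qquad 0\le i\le k .
\]
After normalization this is a rational product system. It forces $x_0\in\{0,1\}$. The only zero with $x_0=0$ is the origin, and the zeros with $x_0=1$ correspond to the solutions of the original system.

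All the functions $\alpha_j,\beta_j,\gamma_j$ vanish at the origin, so $\tau(0)=0$. By Proposition \ref{prop:model}, the associated model satisfies $\Iw$ at $\te_0=0$ if and only if the original system has no solution. This model is computed in polynomial time.

\smallskip\noindent
\emph{Step 2: Membership for rational $H$.} Write $1-2H=r/N$ with integers $r$ and $N\ge1$. A complex number $\lambda$ satisfies $\re\lambda^j>0$ for $j=1,\dots,N$ if and only if $\lambda\neq0$ and $|\arg\lambda|<\pi/(2N)$. By Lyapunov's theorem, the eigenvalues of a real matrix $X$ have positive real parts if and only if $XZZ^T+ZZ^TX^T=I$ for some real matrix $Z$.

Consequently, for $A\in\cA_d$, the principal root $X=A^{1/N}$ is characterized by $X^N=A$ together with the existence of such a certificate for each of $X,\dots,X^N$. Then $A^{1-2H}=X^r$, where $X^{-1}$ is one more unknown if $r<0$.

Condition $\Iw$ fails if and only if there are $\te\in\Theta\setminus\{\te_0\}$ and a matrix $W$ such that $c_HW$ solves \eqref{eq:lyap} both for $A_\te$ and for $A_{\te_0}$. The constant $c_H$ cancels. We thus get an existential sentence over $\R$ with rational coefficients and of polynomial size. \qed

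\section{Rate of convergence: proof of Theorem \ref{thm:rate}}

The lower bound relies on the following proposition, which is proved in Appendix \ref{app}. When the marginals agree and the order is discarded, it replaces the Hilbert--Schmidt norm of \eqref{eq:pinsker} by the operator norm, at the price of a factor $n^\varepsilon$.

\begin{proposition}\label{prop:shuffle}
Let $d\ge1$, $\sigma>0$ and $\varepsilon>0$. Let $X,X'$ be centered Gaussian vectors in $(\R^d)^n$ with covariances $R,R'\ge\sigma^2I$. Assume that $R$ and $R'$ have the same diagonal $d\times d$ blocks, of norm at most $\sigma^{-2}$. Then the laws of $\frac1n\sum_i\delta_{X_i}$ and $\frac1n\sum_i\delta_{X'_i}$ are at total variation distance at most
\[
Cn^\varepsilon\|R-R'\|,
\]
where $C$ depends only on $d$, $\sigma$ and $\varepsilon$.
\end{proposition}

We use the model associated with the product system
\[
P_j=u_j^2-u_{j+1}\quad(1\le j\le k),\qquad\text{where } u_j=\frac{1+x_j}2\in[0,1]\ \text{ and }\ u_{k+1}=0 .
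\]
For $s\in[0,1]$, let $\te(s)$ be the point given by $u_j=s^{2^{j-1}}$ and $y=\tau(x)$. We take $\te_0=\te(0)$. By \eqref{eq:ident}, all the $Q_j^\pm(\te(s))$ are equal to $26$, with one exception:
\begin{equation}\label{eq:curve}
Q_k^-(\te(s))=26-4s^{2^k},\qquad\text{while}\qquad|\te(s)-\te_0|\asymp s .
\end{equation}

\subsection{The identifiability exponent}
Let $\eta=|Q(\te)-Q(\te')|_\infty$. Since $u_j,u_j'\ge0$, the first identity in \eqref{eq:ident} gives
\[
|u_j-u_j'|^2\le|u_j^2-u_j'^2|\le\eta+|u_{j+1}-u'_{j+1}| .
\]
As $\eta$ is bounded, a descending induction yields $|x-x'|\le C\eta^{1/2^k}$. The definition of $Q_j^+$ then gives $|y-y'|\le C(\eta+|x-x'|)$. With \eqref{eq:SQ}, this proves the inequality in (i). The exponent is optimal at $\te_0$ by \eqref{eq:curve}.

\subsection{The lower bound}\label{sec:lower}
\emph{Step 1: Changing the direction of a rotation.} Let $A=I_4+S(\ell)$ and $r=|\ell|$. Then $(A+i\xi)^*(A+i\xi)=(1+r^2+\xi^2)I-2i\xi S(\ell)$. Inverting this matrix, we obtain
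\begin{equation}\label{eq:fblock}
f_A(\xi)=k_H|\xi|^{1-2H}\,\frac{(1+r^2+\xi^2)I+2i\xi S(\ell)}{(1+(\xi-r)^2)(1+(\xi+r)^2)} .
\end{equation}
The term that may be unbounded at $\xi=0$ depends on $\ell$ only through $r$. Hence, if $A'=I_4+S(\ell')$ and $|\ell|^2=|\ell'|^2=26$,
\[
\|f_A(\xi)-f_{A'}(\xi)\|\le C|\ell-\ell'|\frac{|\xi|^{2-2H}}{1+\xi^4}\le\frac{C|\ell-\ell'|}{1+\xi^2}.
\]
Split $\R$ into intervals of length $2\pi/\kappa$ in \eqref{eq:toep}. We get, uniformly in $n$,
\begin{equation}\label{eq:op}
\|R_A-R_{A'}\|\le C|\ell-\ell'| .
\end{equation}

\smallskip\noindent
\emph{Step 2: Comparing $\te_0$ with $\te(s)$.} Let $\tilde A\in\cA_d$ be obtained from $A_{\te(s)}$ by rescaling the vector $\ell_k^-$ to length $\sqrt{26}$. By \eqref{eq:curve},
\[
\|\tilde A-A_{\te(s)}\|\le Cs^{2^k},\qquad\|\tilde A-A_{\te_0}\|\le Cs .
\]
The matrices $\tilde A$ and $A_{\te_0}$ have the same invariant measure $\nu_*$. Applying \eqref{eq:op} to each block gives $\|R_{\tilde A}-R_{A_{\te_0}}\|\le Cs$. By Lemma \ref{lem:sample}(iii) both covariances are bounded below, so Proposition \ref{prop:shuffle} applies to this pair.

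For the pair $(\tilde A,A_{\te(s)})$ we use the total variation bound of Lemma \ref{lem:sample}(iii). Altogether, the laws of $\mu_n$ under $\te_0$ and $\te(s)$ are at distance at most
\[
C\big(n^\varepsilon s+\sqrt n\,s^{2^k}\big).
\]
Take $\varepsilon=2^{-k-1}$ and $\te_n=\te(c_0n^{-\varepsilon})$. For $c_0$ small enough, the distance is at most $1/2$ for every $n$.

\smallskip\noindent
\emph{Step 3: Conclusion.} For an order-blind estimator, the probabilities of the event $\{|\hat\te_n-\te_0|<|\te_n-\te_0|/2\}$ under $\te_0$ and $\te_n$ differ by at most $1/2$. Under one of these two parameters, the error is therefore at least $|\te_n-\te_0|/2$ with probability at least $1/4$. This proves (ii).

\subsection{The upper bounds}
Let $\hat\te_n$ be a measurable minimizer of $\te'\mapsto\|\hat\Sigma_n-\Sigma_{\te'}\|$. It is order-blind, and $\|\Sigma_{\hat\te_n}-\Sigma_\te\|\le2\|\hat\Sigma_n-\Sigma_\te\|$. By (i), Jensen's inequality and Lemma \ref{lem:sample}(ii), its quadratic risk is at most $C\Delta_n^{1/2^k}$.

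We now use the time order. By \eqref{eq:fblock}, the skew-symmetric part of the autocovariance of one block at lag $j\kappa$ is $g_j(r)S(\ell)$, where
\[
g_j(r)=2ik_H\int_\R e^{ij\kappa\xi}G_r(\xi)\,d\xi,\qquad
G_r(\xi)=\frac{\xi|\xi|^{1-2H}}{(1+(\xi-r)^2)(1+(\xi+r)^2)} .
\]
The functions $g_j=-g_{-j}$ are real and of class $C^1$. Up to a constant factor, they are the Fourier coefficients of $\sum_{l\in\mathbb Z}G_r(\xi+2\pi l/\kappa)$. The sum over $l\neq0$ is $C^2$ near $\xi=0$. The term $l=0$ is not, because $2-2H\in(0,2)\setminus\{1\}$. So for each $r$, some $g_j(r)$ is nonzero.

By compactness, there is $j_0$ such that $\max_{1\le j\le j_0}|g_j(r)|\ge c$ whenever $r^2\in[16,44]$. For two blocks, we then have
\[
c|\ell-\ell'|\le\max_{1\le j\le j_0}|g_j(r)\ell-g_j(r')\ell'|+C|r-r'| .
\]
The last term is controlled by the covariance at lag $0$, as in \eqref{eq:SQ}. Moreover $\te$ is an affine function of the vectors $\ell_j^+$. It follows that
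\[
|\te-\te'|\le C\max_{0\le j\le j_0}\|\rho_{A_\te}(j\kappa)-\rho_{A_{\te'}}(j\kappa)\| .
\]
By Lemma \ref{lem:sample}(ii), the estimator which best fits these $j_0+1$ empirical autocovariances has quadratic risk at most $C\Delta_n$. This completes the proof of Theorem \ref{thm:rate}. \qed

\begin{remark}
The point $\te_0$ lies on the boundary of $\Theta$ only in order to have $\Iw$ everywhere. With $u_j=x_j$ instead, $\Iw$ holds at the interior point $\te_0=0$, and Section \ref{sec:lower} applies unchanged.

For $H<1/2$, one may also enlarge the model as in \eqref{eq:enlarge} and lift the curve $\te(s)$ by $\chi$. Indeed $\|f_A(\xi)\|\le C(1+|\xi|)^{-1-2H}$ in that case, so \eqref{eq:ratio} gives $\|R_A-R_{A'}\|\le C\|A-A'\|$ on all of $\cA_d$. The enlarged model satisfies $\Iw$ at the lifted point, and item (ii) still holds. With Brownian noise, it satisfies $\Is$ at that point with exponent $1$.
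\end{remark}

\section{Computation of the estimator: proof of Theorem \ref{thm:gap}}

We begin with the two positive statements, and then give the reduction.

\subsection{Algorithms}
Note that $d,q\le K$ and that $\Delta_n$ decays polynomially. By Lemma \ref{lem:sample}(ii), we can choose the polynomial $p$ so that, for $n=p(K)$ and every $\kappa\ge1$, the matrix $\hat\Sigma_n$ computed from the rounded data satisfies
\[
\|\hat\Sigma_n-\Sigma_{\te_0}\|_2\le\frac1{100K}
\]
with probability at least $2/3$. We work on this event.

The map $\te\mapsto\Sigma_\te$ is computable, since $H$ is rational, and it is Lipschitz by \eqref{eq:ratio}. A search over a fine grid therefore finds $\hat\te$ with $\|\hat\Sigma_n-\Sigma_{\hat\te}\|\le1/(50K)$. By \eqref{eq:cond}, $|\hat\te-\te_0|\le3/100$. This proves (i).

For $H=1/2$, let $\hat\te$ minimize $\|L_\te(\hat\Sigma_n)\|_2^2$ over $\Theta$. This is a rational convex quadratic program, so it can be solved in polynomial time \cite{KTK}. By \eqref{eq:convex}, $\|\Sigma_{\hat\te}-\Sigma_{\te_0}\|_2\le8\|\hat\Sigma_n-\Sigma_{\te_0}\|_2$, and hence $|\hat\te-\te_0|\le8/100$. This proves (ii).

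\subsection{Hardness}
We use the theorem of Valiant and Vazirani \cite{VV} in the following form. Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean circuit that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.

\smallskip\noindent
\emph{Step 1: A well-conditioned model.} Take such a circuit, written with NAND gates. Introduce a variable $x_i\in[-1,1]$ for each input and each gate. Impose
\[
x_i^2=x_i\ \text{ for all } i,\qquad x_ix_j=1-x_l\ \text{ for each gate $l$ with inputs $i,j$},\qquad x_{\rm out}=1 .
\]
After division by $4$, this is a product system $P$ with a unique zero $x^*$. In the associated model, let $\te_0=(x^*,\tau(x^*))$.

Let $\eta=4|P(x)|_\infty$. Each $x_i$ is within $2\eta$ of some $\bar x_i\in\{0,1\}$. At $\bar x$, the equations above have integer residuals of size at most $7\eta$. So $\bar x=x^*$ if $\eta<1/7$. In all cases, $|x-x^*|_\infty\le14\eta$. By \eqref{eq:SP} and the Lipschitz property of $\tau$,
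\[
|\te-\te_0|_\infty\le C\|\Sigma_\te-\Sigma_{\te_0}\|,
\]
with $C$ depending only on $H$. The pair thus belongs to $\mathcal M_K$, for a value of $K$ which is polynomial in the size of the circuit.

\smallskip\noindent
\emph{Step 2: Simulating the data without knowing $x^*$.} We have $\nu_{\te_0}=\cN(0,w(26)I)$, whatever $x^*$ is. Suppose that a polynomial-time algorithm learns the drift, and let $n=p(K)$. By Lemma \ref{lem:sample}(i),
\[
\|R_{A_{\te_0}}-w(26)I_{nd}\|_2\le Cn\sqrt d\,\kappa^{2H-2}.
\]
By \eqref{eq:pinsker}, for some integer $\kappa$ polynomial in $K$, the sample is within total variation distance $1/20$ of $nd$ independent $\cN(0,w(26))$ variables. Since $H$ is rational, the digits of $w(26)$ are computable in polynomial time. The rounded independent variables can therefore be simulated in polynomial time, up to another error of $1/20$ in total variation.

Run the algorithm on these simulated data, and round the $x$-coordinates of its output to the nearest integers. The result is $x^*$ with probability at least $2/3-1/10>1/2$. Hence $\mathrm{NP}=\mathrm{RP}$, which proves (iii). \qed

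\begin{remark}
There is also an unconditional obstacle to descent methods. Consider the product system $x_i^2=x_i/2$, $\varepsilon x_i=0$ for $i\le k$, and the contrast $\te\mapsto\mathsf d(\nu_\te,\nu_*)$, where $\mathsf d$ is any distance dominated by a Wasserstein distance. Let $H\ne1/2$. For $\varepsilon=0$ the contrast has exactly $2^k$ zeros, all interior. It is jointly continuous in $(\varepsilon,\te)$, so for small $\varepsilon>0$ it keeps a local minimum near each of them. Only one of these is global, since by \eqref{eq:SP} condition $\Is$ then holds at $\te_0=0$ with exponent $1$.
\end{remark}

\appendix
\section{Proof of Proposition \ref{prop:shuffle}}\label{app}

The idea is that, outside its diagonal blocks, the Hessian of a smooth symmetric function is close to a matrix of small rank. A function on $(\R^d)^r$ is called symmetric if it is invariant under permutations of its $r$ vector arguments. We write $\nabla_i$ for the gradient in the $i$-th argument.

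\begin{lemma}\label{lem:taylor}
Let $\varphi$ be a smooth symmetric function on $(\R^d)^r$ whose partial derivatives of order $m+1$ are bounded by $1$. Let $u_1,\dots,u_r$ lie in a cube of side $h$. Let $\lambda_1,\dots,\lambda_r\in[-1,1]$ satisfy $\sum_i\lambda_ip(u_i)=0$ for every polynomial $p$ of degree less than $m$. Then
\[
\Big|\sum_i\lambda_i\nabla_i\varphi(u)\Big|\le Ch^m,
\]
where $C$ depends only on $d$, $r$ and $m$.
\end{lemma}

\begin{proof}
Translating all the arguments by the same vector, we may assume that the cube contains $0$. Let $\Pi$ be the Taylor polynomial of $\varphi$ of degree $m$ at $(0,\dots,0)$. It is symmetric, and $|\nabla_i\varphi(u)-\nabla_i\Pi(u)|\le Ch^m$.

By inclusion--exclusion, a symmetrized monomial of degree at most $m$ is a polynomial in the power sums $\sum_iu_i^\alpha$ with $1\le|\alpha|\le m$. Hence so is $\Pi$. The chain rule gives $\nabla_i\Pi(u)=p(u_i)$, where $p$ is a vector of polynomials of degree less than $m$, whose coefficients depend on $u$ but not on $i$. Therefore $\sum_i\lambda_i\nabla_i\Pi(u)=0$.
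\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shuffle}]
It suffices to bound $|\E F(X')-\E F(X)|$ for symmetric Borel functions $F$ with $|F|\le1$.

\smallskip\noindent
\emph{Step 1: Smoothing and interpolation.} Let $G$ be a standard Gaussian vector in $(\R^d)^n$, and put $\Phi(u)=\E F(u+\sigma G)$. This function is smooth and symmetric, and
\[
\partial^\alpha\Phi(u)=\sigma^{-|\alpha|}\,\E\big[F(u+\sigma G)\,\mathrm{He}_\alpha(G)\big],
\]
where the $\mathrm{He}_\alpha$ are the Hermite polynomials. So the partial derivatives of any fixed order are bounded independently of $n$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\|\nabla^2\Phi(u)\|_2\le\sqrt2\,\sigma^{-2}.
\end{equation}
Let $D=R'-R$, and let $U^t$ have law $\cN(0,R+tD-\sigma^2I)$. The Gaussian interpolation formula gives
\begin{equation}\label{eq:interp}
\E F(X')-\E F(X)=\E\Phi(U^1)-\E\Phi(U^0)=\frac12\int_0^1\E\tr\big(D\,\nabla^2\Phi(U^t)\big)\,dt .
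\end{equation}

\smallskip\noindent
\emph{Step 2: Choice of representative points.} Fix $u\in(\R^d)^n$ and an integer $m>d/\varepsilon$. Partition $\R^d$ into cubes of side $h=n^{-2/m}$. Let $N$ be the dimension of the space of polynomials of degree less than $m$ on $\R^d$, and let $\mathrm{ev}_i$ be the evaluation at $u_i$ on this space.

In each occupied cube, consider the functionals $\mathrm{ev}_i$ of the points that it contains. Among them, choose a basis of their span with maximal volume. Let $\mathcal B(i)$ be the set of indices chosen in the cube of $u_i$. By Cramer's rule,
\[
\mathrm{ev}_i=\sum_{b\in\mathcal B(i)}\lambda_{ib}\,\mathrm{ev}_b,\qquad|\lambda_{ib}|\le1,\qquad\#\mathcal B(i)\le N .
\]
The set $\mathcal B$ of all chosen indices satisfies
\begin{equation}\label{eq:count}
\#\mathcal B\le C\big(1+\max_i|u_i|\big)^dn^{2d/m}.
\end{equation}

\smallskip\noindent
\emph{Step 3: Approximation of the Hessian.} Let $M_{ij}$ be the $d\times d$ blocks of $M=\nabla^2\Phi(u)$. Define a matrix $L$ by
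\[
L_{ij}=M_{ij}\ \text{ if } j\in\mathcal B,\qquad
L_{ij}=\sum_{b\in\mathcal B(i)}\lambda_{ib}M_{bj}\ \text{ if } j\notin\mathcal B .
\]
Each of these two groups of columns has rank at most $d\,\#\mathcal B$, so $\operatorname{rank}L\le2d\,\#\mathcal B$. We claim that
\begin{equation}\label{eq:off}
\|L_{ij}-M_{ij}\|_2\le Ch^m=Cn^{-2}\qquad\text{for } i\neq j .
\end{equation}
The difference vanishes if $i$ or $j$ belongs to $\mathcal B$. Otherwise $j\notin\mathcal B(i)\cup\{i\}$, so each coordinate of $\nabla_j\Phi$ is symmetric in the arguments indexed by $\mathcal B(i)\cup\{i\}$. Lemma \ref{lem:taylor}, with $r\le N+1$, then gives \eqref{eq:off}.

For the diagonal blocks, the Cauchy--Schwarz inequality gives $\sum_i\|L_{ii}\|_2^2\le N\|M\|_2^2$. Together with \eqref{eq:bessel} and \eqref{eq:off}, this yields $\|L\|_2\le C$.

\smallskip\noindent
\emph{Step 4: Conclusion.} The diagonal blocks of $D$ vanish. Hence, by \eqref{eq:off} and \eqref{eq:count},
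\[
|\tr(DM)|\le|\tr(DL)|+C\|D\|
\le\|D\|\big(\sqrt{\operatorname{rank}L}\,\|L\|_2+C\big)
\le C\|D\|\big(1+\max_i|u_i|\big)^{d/2}n^{d/m}.
\]
The coordinates of $U^t$ have variance at most $\sigma^{-2}$, so $\E(1+\max_i|U^t_i|)^{d/2}\le C(1+\log n)^{d/4}$. Since $d/m<\varepsilon$, inserting these bounds in \eqref{eq:interp} proves the proposition.
\end{proof}

\end{document}
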